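# Relief Pools: Breaking the Interval Barrier on Model Fits for Changepoint Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When models are expensive to fit, the cost of a changepoint search is governed by its number of fits. With $n$ observations and minimal spacing $\delta$, the most economical existing searches, including Reliever, need order $n/\delta$ fits, all trained on intervals. We ask whether intervals are the right training sets, and show that they are not. In sparse regression, every adaptive procedure that accesses the covariates only through lasso fits on intervals needs order $n/\delta$ fits, even far above the detection boundary. We instead train on randomly signed unions of blocks. With sparsity $s$, dimension $p$ and jumps of size at least $\Delta$, this locates all $K$ changepoints using order $K+ns\log(p\vee n)/(\delta^2\Delta^2)$ fits, up to a factor $\log K$. The saving can be from $\sqrt n$ fits to $\log^2 n$. The procedure treats the learner as a black box, and its localization error does not depend on the dimension. A matching lower bound shows that no choice of training sets, weights or penalty levels improves the second term.

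## 1. Introduction

Many changepoint procedures are built around a user-supplied learner. The procedure trains it on parts of the sequence, evaluates the losses of the fitted models, and places changepoints where the losses reveal a change. For high-dimensional or nonparametric learners, training usually dominates the computation.

Much work has therefore gone into reducing the number of fits. Optimal partitioning (OP; Jackson et al., 2005) fits every interval. Seeded binary segmentation (SeedBS; Kovács et al., 2023), optimistic search (Kovács et al., 2024) and coarse-grid methods (Li et al., 2023; Cho and Owens, 2024) visit fewer intervals. Reliever (Qian et al., 2025) separates the set on which a model is *trained* from the set on which it is *evaluated*. It trains on only $O(n/\delta_{\mathsf m})$ relief intervals, where $\delta_{\mathsf m}$ is a lower bound on the minimal spacing $\delta$.

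None of these counts falls below $n/\delta$, the number of places where a short segment could hide. Once training and evaluation are separated, however, a training set no longer has to look like a candidate segment. This suggests a question: *must relief intervals be intervals, and what does that restriction cost?* Table 1 summarizes the answer.

**Table 1.** Number of lasso fits in sparse regression at a fixed confidence level. Here $M=ns\log(p\vee n)/(\delta^2\Delta^2)$, which is $n/\delta$ divided by the signal-to-noise ratio $\delta\Delta^2/\{s\log(p\vee n)\}$.

| Procedure | Training sets | Fits |
|---|---|---|
| OP | intervals | $O(n^2)$ |
| SeedBS | intervals | $O(n\log n)$ |
| SeedBS with optimistic search | intervals | $O\{(n/\delta)\log n\}$ |
| Reliever | intervals | $O(n/\delta_{\mathsf m})$ |
| Lower bound, Theorem 2(ii) | intervals | $\Omega(n/\delta)$ |
| **Relief pools, Corollary 1** | unions of blocks | $O\{(K+M)\log(2K)\}$ |
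| Lower bound, Theorem 2(i) | arbitrary | $\Omega(M)$ |

### 1.1 Our Idea

A model trained on $L$ observations estimates their average parameter, with error about $(d/L)^{1/2}$ for a learner of complexity $d$. A segment of length $\delta$ moves that average by $\delta\Delta/L$. One fit should therefore be able to inspect $L\approx\delta^2\Delta^2/d$ observations.

An interval cannot do so, because an upward excursion followed by an equal downward one leaves the average unchanged. We prevent this cancellation by randomization. We pair adjacent blocks and let a coin assign one block of each pair to each of two training sets. The difference between the two fitted models then estimates a randomly signed sum of the jumps, which is large with constant probability. Their held-out losses point to a pair that contains a change, so no bisection is needed.

### 1.2 Our Contributions

We give a procedure that works for any learner with a squared-type loss and a standard error bound on mixed samples. It uses only loss values, and its threshold is distribution-free. For the lasso it operates under the usual condition $\delta\Delta^2\gtrsim s\log(p\vee n)$. Its localization error is $O\{\Delta^{-2}\log(2K)\}$, against the bound $O\{\Delta^{-2}s\log(p\vee n)\}$ proved for Reliever.

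We also prove two lower bounds, valid for all adaptive and randomized procedures built on lasso fits. For bounded $K$ they determine the number of fits up to constants: it is $n/\delta$ with intervals and $1+M$ without that restriction. To our knowledge, neither the lower bounds nor the separation were known.

### 1.3 Related Works

**Comparison with grid-pruning methods.** Kovács et al. (2024) ask whether there is a trade-off between the number of evaluations and statistical performance when there are several changepoints. We settle the counterpart of this question for lasso fits, in the regime of Theorem 2. With intervals, a stronger signal buys no saving. With general sets, the saving is proportional to the signal-to-noise ratio. The product $\delta\Delta$ also appears in their analysis of naive optimistic search for one change. That nearby changes can offset each other is a known weakness of binary segmentation (Fryzlewicz, 2014).

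**Comparison with two-step methods.** Our last step freezes two models and searches for the best split, as in Kaul et al. (2019). It uses held-out losses, as advocated by Qian et al. (2024). Dimension-free localization through refinement is known (Xu et al., 2024; Li et al., 2023). The latter obtain it for bounded $K$ when $\delta\Delta^2\gg s^2\log^3(p\vee n)$. Our main contribution is the screening that precedes refinement.

**Comparison with score-based methods.** Procedures that scan gradients or covariate–response products need few fits or none (Kirch and Reckruehm, 2024; Cho et al., 2024). They use the internal structure of the model, and our lower bounds do not apply to them.

**Comparison with pooled measurements.** Pooling goes back to Dorfman (1943). The counting step in Theorem 2(i) resembles lower bounds for adaptive sensing (Arias-Castro et al., 2013). Here the measurements are nonlinear fits that all reuse one data set, and pooled signals can cancel.

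### 1.4 Notation

An interval $(a,b]$ is a set of integers. We write $\|X\|_{\Psi_j}=\inf\{t>0:\mathbb E\exp(|X|^j/t^j)\le2\}$ for $j=1,2$. For a random vector, we take the supremum over unit projections. Also $\|v\|_\Sigma^2=v^\top\Sigma v$, and $v_A$ is the restriction of $v$ to the index set $A$. Positive constants $c$ and $C$ may change between occurrences.

## 2. Methodology

We first describe the model, then the training sets, and finally the search.

### 2.1 Changepoint Models and Learners

Let $z_1,\dots,z_n$ be independent, and identically distributed within each segment $(\tau^*_{k-1},\tau^*_k]$, where $0=\tau_0^*<\dots<\tau^*_{K+1}=n$. Segment $k$ has length $n_k$ and parameter $\theta_k^*$, which lies in a subset $\Theta$ of a Hilbert space. Put $\Delta_k=\|\theta^*_{k+1}-\theta^*_k\|$, and let $\delta\le\min_k n_k$ and $0<\Delta\le\min_k\Delta_k$.

Write $\theta_i^\circ$ for the parameter at time $i$. For $A\subset(0,n]$, let $\theta_A^\circ=|A|^{-1}\sum_{i\in A}\theta_i^\circ$, and let $\kappa(A)$ be the number of segments that $A$ meets. A *fit* maps $\{z_i:i\in A\}$ to a model $\widehat\theta_A$. Models are assessed by a loss $\ell(z,\theta)$.

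**Example 1 (High-dimensional linear models, lasso).** Let $z_i=(y_i,x_i)\in\mathbb R\times\mathbb R^p$ with $y_i=x_i^\top\theta_i^\circ+\epsilon_i$. Take $\ell(z_i,\theta)=(y_i-x_i^\top\theta)^2$ and
$$
\widehat\theta_A\in\arg\min_\theta\Big\{\sum_{i\in A}(y_i-x_i^\top\theta)^2+\lambda_A\|\theta\|_1\Big\}.\tag{1}
$$

### 2.2 Relief Pools

Let $\mathcal Z_l=\{i:i\equiv l \pmod 3\}$. We use $\mathcal Z_1$ for fitting, $\mathcal Z_2$ for screening and $\mathcal Z_3$ for refinement.

**Definition 1 (Relief pools).** Fix a block length $b\le n$ divisible by 3. Let $B_j=((j-1)b,jb]$, and let $G_j=B_j\cup B_{j+1}$ for $1\le j<\lfloor n/b\rfloor$. A *window* is a nonempty set of consecutive indices $j$. Let $\mathcal J$ be the set of its even members or the set of its odd members. For signs $\xi\in\{\pm1\}^{\mathcal J}$, define
$$
R^+=\mathcal Z_1\cap\Big(\bigcup_{j:\,\xi_j=1}B_{j+1}\ \cup\bigcup_{j:\,\xi_j=-1}B_j\Big),
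$$
and define $R^-$ in the same way from $-\xi$. We call $R^+$ and $R^-$ *relief pools*.

A *trial* on a nonempty $\mathcal J$ draws uniform independent signs and fits both pools. It then computes
$$
h(z)=\ell(z,\widehat\theta_{R^+})-\ell(z,\widehat\theta_{R^-}),\qquad D_i=h(z_i)-h(z_{i+b}).
$$
It *flags* $j\in\mathcal J$ if
$$
\Big(\sum_{i\in B_j\cap\mathcal Z_2}D_i\Big)^2>14\log n\sum_{i\in B_j\cap\mathcal Z_2}D_i^2.\tag{2}
$$

### 2.3 The Pooled Procedure

1. Require a set $\mathcal B$ of block lengths, a window length $L$, and a number of repetitions $T\le n$.
2. For each $b\in\mathcal B$, cut the indices $j$ into windows of size $\lceil L/b\rceil$, the last possibly smaller, and put them in a queue. Process a window $W$ by running $T$ trials for each parity.
   - If nothing is flagged, discard $W$.
   - Otherwise take the smallest flagged $j$ and *record* $G_j$. Replace $W$ in the queue by the at most two windows that make up $W\setminus\{j\}$.
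3. Go through the recorded intervals from shortest to longest, keeping each one that is disjoint from those already kept. Label the kept intervals $\widehat G_1,\dots,\widehat G_{\widehat K}$ from left to right.
4. Let $I_1,\dots,I_{\widehat K+1}$ be the gaps that they leave in $(0,n]$. Fit $\widehat\theta_k=\widehat\theta_{I_k\cap\mathcal Z_1}$ and return
$$
\widehat\tau_k\in\arg\min_{t\in\widehat G_k}\sum_{i\in\widehat G_k\cap\mathcal Z_3,\ i\le t}\{\ell(z_i,\widehat\theta_k)-\ell(z_i,\widehat\theta_{k+1})\}.
$$

Step 3 follows the narrowest-over-threshold principle of Baranowski et al. (2019).

**Proposition 1.** For any learner and any loss, the following holds with probability at least $1-n^{-2}$. Every recorded interval contains $\{\tau_k^*,\tau_k^*+1\}$ for some $1\le k\le K$, at most $2K$ intervals are recorded for each $b$, and the number of fits is at most
$$
4T|\mathcal B|\,(n/L+4K+1)+K+1.\tag{3}
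$$

**Remark 1 (On implementations).** If $\delta$ is known up to a constant factor, one block length suffices. Otherwise take $\mathcal B=\{3,6,12,\dots\}$, at the cost of a factor $\log n$. With $T=\lceil10\log n\rceil$, the procedure then needs no knowledge of $K$, $\delta$, $\Delta$ or the noise level. Its only remaining input is $L$, which sets the computational budget.

## 3. Theoretical Justifications

We first show that the procedure finds every change for a general learner. We then specialize to the lasso and prove that the number of fits cannot be improved. From now on, $K\ge1$.

### 3.1 Changepoint Detection Accuracy: General Learners

**Condition 1 (Loss).** There is $\sigma>0$ such that, for all $i$ and all $\theta,\theta'\in\Theta$,
$$
\mathbb E\{\ell(z_i,\theta)-\ell(z_i,\theta_i^\circ)\}=\|\theta-\theta_i^\circ\|^2,\qquad
\|\ell(z_i,\theta)-\ell(z_i,\theta')\|_{\Psi_1}\le\sigma\|\theta-\theta'\|.
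$$

**Condition 2 (Learner).** There is $d\ge\log n$ with the following property. For every fixed $A$ with $|A|\ge\kappa(A)d$, with probability at least $1-n^{-7}$,
$$
\widehat\theta_A\in\Theta\quad\text{and}\quad\|\widehat\theta_A-\theta_A^\circ\|^2\le\sigma^2\kappa(A)d/|A|.
$$

**Condition 3 (Change signals).** For a sufficiently large absolute constant $C_{\mathsf{snr}}$,
$$
\delta\ge C_{\mathsf{snr}}\log^2n\quad\text{and}\quad\delta^2\Delta^2\ge C_{\mathsf{snr}}\,\sigma^2d\,(L\vee\delta).
$$

Condition 1 covers, for instance, bounded nonparametric regression with squared loss and a fixed covariate distribution. The factor $\kappa(A)$ in Condition 2 allows a mixture to be more complex than its components, as happens with sparse vectors. For $L\le\delta$, the second part of Condition 3 is the familiar $\delta\Delta^2\gtrsim\sigma^2d$.

The next lemma explains why two pooled fits both detect a change and locate one.

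**Lemma 1 (Signed sums).** Let $\{v_j\}_{j\in\mathcal J}$ be vectors in a Hilbert space, of which $N\ge1$ are nonzero. Put $V=\sum_j\|v_j\|^2$ and $U=\sum_j\xi_jv_j$, with uniform independent signs.

(i) $\mathbb P(\|U\|^2\ge V/4)\ge3/16$.

(ii) If $\|U\|^2\ge V/4$ and $\|x-U\|\le\sqrt V/4$, then $x\ne0$ and $\max_j|\langle x,v_j\rangle|\ge\|x\|\sqrt V/(6N)$.

**Theorem 1.** Suppose that Conditions 1–3 hold and that $\mathcal B$ contains some $b\in[\delta/16,\delta/8]$. Let $1/n\le\alpha<1$ and $5\log\{(2K+1)/\alpha\}\le T\le n$. With probability at least $1-3\alpha$, the number of fits is at most (3), $\widehat K=K$, and for all $k$,
$$
\Delta_k^2\,|\widehat\tau_k-\tau_k^*|\le C\sigma^2\log(2K/\alpha),\qquad
\|\widehat\theta_k-\theta_k^*\|^2\le7\sigma^2d/n_k.
$$
Here $C$ is an absolute constant.

The number of changepoints may diverge, and the jumps may be of different orders.

### 3.2 Changepoint Detection Accuracy: Lasso Regression

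**Condition 4 (Covariates, noises and coefficients).** In Example 1, the following hold with fixed constants.

(a) The $x_i$ are i.i.d. with mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, and $\|\Sigma^{-1/2}x_i\|_{\Psi_2}\le C_x$.

(b) The $\epsilon_i$ are independent of the covariates, have mean zero, and satisfy $\|\epsilon_i\|_{\Psi_2}\le C_\epsilon$. Their distribution may differ between segments.

(c) Each $\theta_k^*$ has at most $s$ nonzero entries, and $\|\theta_k^*\|_\Sigma\le C_\theta$.

We measure jumps in the norm $\|\cdot\|_\Sigma$ and set
$$
M=\frac{ns\log(p\vee n)}{\delta^2\Delta^2}.
$$

**Corollary 1.** Under Condition 4 there are constants $C_\lambda$ and $C_*$ such that the following holds. Suppose that $\delta\ge C_*\log^2n$ and $\delta\Delta^2\ge C_*s\log(p\vee n)$, and let $1/n\le\alpha<1$. Use a single block length $b\in[\delta/16,\delta/8]$, together with
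$$
\lambda_A=C_\lambda\{|A|\log(p\vee n)\}^{1/2},\qquad
L=\frac{\delta^2\Delta^2}{C_*s\log(p\vee n)},\qquad
T=\Big\lceil5\log\frac{2K+1}{\alpha}\Big\rceil.
$$
With probability at least $1-3\alpha$, the procedure makes $O\{(K+M)\log(2K/\alpha)\}$ lasso fits, $\widehat K=K$, and for all $k$,
$$
|\widehat\tau_k-\tau_k^*|\le\frac{C\log(2K/\alpha)}{\Delta_k^2},\qquad
\|\widehat\theta_k-\theta_k^*\|_\Sigma^2\le\frac{Cs\log(p\vee n)}{n_k}.
$$

### 3.3 The Necessary Number of Fits

We now formalize procedures that reach the design matrix $X\in\mathbb R^{n\times p}$ only through the learner.

**Definition 2 (Fit-based procedures).** A *fit-based procedure* sees the response vector $y$, may randomize, and makes calls adaptively. A call specifies $\lambda>0$ and a differentiable convex function $F:\mathbb R^n\to[0,\infty)$. It returns the minimum-norm minimizer $\widehat\theta$ of $F(X\theta)+\lambda\|\theta\|_1$, together with all $n$ fitted values $X\widehat\theta$. The procedure has no other access to $X$, and its computation is unrestricted.

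Fix an integer $\nu\ge1$. The procedure is *interval-based* if every call is a lasso (1) on a set $A=I\cap P$, where $I$ is an interval and $P$ is a union of residue classes modulo $\nu$. The penalty level may be chosen adaptively from a pre-specified list $\Lambda_A$ of at most $p$ values.

When run with the lasso, OP, binary segmentation and its variants, optimistic search and Reliever are interval-based. The sets $P$ accommodate order-preserving cross-validation and cross-fitting. General calls also allow arbitrary subsets, weights, modified responses and robust losses.

For an integer $\delta$, let $\mathcal P$ be the class of models in Example 1 with the following properties:

- The covariates are $\mathcal N(0,I_p)$. The noise is independent and centered Gaussian, with a variance in $[3/4,1]$ on each segment.
- There are one to three changepoints, with spacings at least $\delta$ and jumps at least $\Delta$.
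- The coefficient vectors are $s$-sparse and have norm at most 1.

**Theorem 2.** There are $c,C>0$, depending only on $\nu$, such that the following holds. Let $n\ge C\delta$, $p\ge n^3$, $\Delta\le1/2$ and $\delta\Delta^2\ge s\log p$. Consider a fit-based procedure that makes at most $Q$ calls. Suppose that, under every model in $\mathcal P$, with probability at least $1/2$ its output is at Hausdorff distance less than $\delta/2$ from the set of changepoints. Then:

(i) $Q\ge cM$.

(ii) If the procedure is interval-based and $\Delta^2\log n\le s$, then $Q\ge cn/\delta$.

Both bounds hold even if $K$ is known. If $\delta\Delta^4\le1$, both also hold for the subclass of $\mathcal P$ with noise variance 1 throughout.

For bounded $K$, Corollary 1 and part (i) show that the optimal number of fits has order $1+M$. For growing $K$, suppose that the procedure must also return a fitted model within $\Delta/2$ of each $\theta_k^*$. Taking $\theta_k^*=\Delta e_k$ shows that it needs $K+1$ calls. Over models with at most $K$ changepoints, Corollary 1 is therefore optimal up to the factor $\log K$.

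Part (ii) is also sharp. With $L=b$, every window has one index, so the pooled procedure is interval-based with $\nu=3$. The event in Lemma 1(i) then has probability one. The proof of Theorem 1 applies with $T=1$ and gives $O(n/\delta)$ fits.

**Remark 2 (Size of the separation).** Let $K$ be bounded, $p=n^3$ and $s=\lceil\log n\rceil$. For $\delta\asymp\sqrt n$ and $\Delta=1/2$, intervals require order $\sqrt n$ fits, while pools require order $\log^2n$. With constant noise variance, take $\delta=\lfloor n^{2/3}\rfloor$ and $\Delta=n^{-1/6}$. The two orders are then $n^{1/3}$ and $\log^2n$.

**Remark 3 (On the noise level).** Our argument for constant variance needs a restriction on $\delta\Delta^4$. When $\delta\Delta^4\gg\log n$, block sums of $y_i^2$ already reveal the segments used in the proof. If the variance may change at the changepoints, no such restriction is needed.

## 4. Concluding Remarks

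The count $n/\delta$ shared by existing fast searches is the price of training on intervals. It is unavoidable at the detection boundary. Above the boundary, pooled training sets reduce it in proportion to the signal-to-noise ratio, until it reaches the number of segments up to a logarithm.

Our results count fits and do not bound running time. Pools are larger than blocks, so the saving matters when a fit carries a large cost that does not scale with its sample size. Unlike Qian et al. (2025), we treat only independent data, use a global spacing condition, and bound the coefficients in Euclidean norm. We have not optimized constants or run numerical experiments. Whether the factor $\log K$ can be removed remains open.

## Appendix

The appendix contains all proofs. Bernstein's inequality and the standard facts about $\Psi_1$ norms, Gaussian concentration and nets can be found in Vershynin (2018).

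We twice use a bound for symmetric variables (cf. Efron, 1969). If the law of $(D_i)$ is invariant under changing the signs of any coordinates, then
$$
\mathbb P\Big\{\Big(\sum_iD_i\Big)^2>t\sum_iD_i^2\Big\}\le2e^{-t/2}.\tag{4}
$$
This is Hoeffding's inequality, applied conditionally on $(|D_i|)$.

We regard the signs of all possible trials as drawn in advance, independently for each block length, window, parity and repetition. This does not change the procedure, because no window is processed twice.

### A. Proof of Proposition 1

Condition on the signs and on the observations in $\mathcal Z_1$. Every function $h$ is then fixed.

If $G_j$ lies within one segment, the variables $D_i$, $i\in B_j\cap\mathcal Z_2$, are independent and symmetric. By (4), a given trial flags $j$ with probability at most $2n^{-7}$. There are fewer than $n^5/2$ choices of block length, window, repetition and $j$. Hence, with probability at least $1-n^{-2}$, every flagged $G_j$ contains some pair $\{\tau_k^*,\tau_k^*+1\}$.

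For a given $b$, each such pair lies in at most two of the $G_j$, and each $j$ is recorded at most once. So there are at most $2K$ records. There are at most $n/L+1$ initial windows, and each record creates at most two more. Each window costs at most $4T$ fits. Finally, the kept intervals are disjoint, so $\widehat K\le K$ and Step 4 makes at most $K+1$ fits. ∎

### B. Proof of Lemma 1

We have $\mathbb E\|U\|^2=V$ and
$$
\mathbb E\|U\|^4=V^2+4\sum_{j<j'}\langle v_j,v_{j'}\rangle^2\le3V^2.
$$
The Paley–Zygmund inequality gives (i).

In (ii), $\|x-U\|\le\|U\|/2$. Hence $0<\|x\|\le3\|U\|/2$, and
$$
N\max_j|\langle x,v_j\rangle|\ge\langle x,U\rangle\ge\tfrac12\|U\|^2\ge\tfrac13\|x\|\|U\|\ge\tfrac16\|x\|\sqrt V.\qquad∎
$$

### C. Proof of Theorem 1

Dividing the loss by $\sigma^2$ and the norm by $\sigma$ does not change the procedure, so assume $\sigma=1$. Condition 1 and the inequality $\mathbb E|Y|\le\|Y\|_{\Psi_1}$ give $\Delta_k^2\le\Delta_k$. Thus $\Delta_k\le1$.

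Fix $b\in\mathcal B\cap[\delta/16,\delta/8]$. Put $w=b/3\ge\delta/48$ and $C_0=C_{\mathsf{snr}}/816$. Every trial at this block length has
$$
m:=|\mathcal J|\le L/b+1\le17(L\vee\delta)/\delta.
$$
Condition 3 therefore gives
$$
w\Delta^2\ge C_0md,\qquad w\ge C_0d,\qquad w\ge C_0\log^2n.\tag{5}
$$

Define
$$
v_j=\frac1w\sum_{i\in B_j\cap\mathcal Z_1}(\theta^\circ_{i+b}-\theta_i^\circ),
$$
and define $v_j'$ in the same way with $\mathcal Z_2$. Both vanish if $G_j$ lies within one segment.

Otherwise $G_j$ contains exactly one pair $\{\tau_k^*,\tau_k^*+1\}$. The indices $i\in B_j$ with $i\le\tau_k^*<i+b$ form an interval of length $b-|\tau_k^*-jb|$. Only these contribute, and each contributes $\theta_{k+1}^*-\theta_k^*$. Counting residue classes gives
$$
\|v_j-v_j'\|\le\frac1w,\qquad\text{and}\qquad
\|v_j\|\ge\Big(\frac12-\frac1w\Big)\Delta_k\ge\frac\Delta4\quad\text{if }|\tau_k^*-jb|\le\frac b2.\tag{6}
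$$

#### C.1 Deviation Bounds

**Lemma 2.** Let $Y_1,\dots,Y_w$ be independent with $\|Y_i\|_{\Psi_1}\le1$, where $\log^2n\le w\le n$. With probability at least $1-5n^{-7}$,
$$
\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le C(w\log n)^{1/2}\quad\text{and}\quad\sum_iY_i^2\le Cw.
$$

*Proof.* By Bernstein's inequality, the first bound fails with probability at most $2n^{-7}$.

Put $H=8\log n$, so that $\mathbb P(\max_i|Y_i|>H)\le2n^{-7}$. Let $\widetilde Y_i=Y_i^2\mathbf 1\{|Y_i|\le H\}$. For $t\ge0$ we have $e^t\le1+te^t$ and $t^2e^{t/2}\le\frac52e^t$. Hence
$$
\mathbb Ee^{\widetilde Y_i/(2H)}\le1+\frac{\mathbb E(Y_i^2e^{|Y_i|/2})}{2H}\le1+\frac5{2H}.
$$
By Markov's inequality, $\sum_i\widetilde Y_i\le5w+14H\log n\le117w$ except with probability $n^{-7}$. ∎

For a trial, write $g=\widehat\theta_{R^+}-\widehat\theta_{R^-}$. Condition on the signs and on the observations in $\mathcal Z_1$, and suppose that both fits lie in $\Theta$. Condition 1 gives
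$$
\mathbb ED_i=2\langle g,\theta_{i+b}^\circ-\theta_i^\circ\rangle,\qquad\|D_i\|_{\Psi_1}\le2\|g\|.
$$
By Lemma 2, there is an absolute constant $C_1$ such that, for each $j\in\mathcal J$, with conditional probability at least $1-5n^{-7}$,
$$
\Big|\sum_{i\in B_j\cap\mathcal Z_2}D_i-2w\langle g,v_j'\rangle\Big|\le C_1\|g\|(w\log n)^{1/2},\qquad
\sum_{i\in B_j\cap\mathcal Z_2}D_i^2\le C_1w\|g\|^2.\tag{7}
$$

Let $\mathbb G$ be the event on which the following three statements hold.

- No possible trial flags a $G_j$ that lies within one segment. The conclusions of Proposition 1 then hold.
- The conclusion of Condition 2 holds for every possible pool at block length $b$, and for every set $I\cap\mathcal Z_1$ with $I$ an interval, whenever its size requirement is met.
- The bounds (7) hold for every possible trial at block length $b$ whose fits lie in $\Theta$, and every $j\in\mathcal J$.

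Given the signs, the second statement concerns at most $n^3+n^2$ fixed sets. The third concerns at most $n^4$ cases. A union bound gives $\mathbb P(\mathbb G^c)\le1/n\le\alpha$.

#### C.2 Power of a Trial

For each changepoint $\tau$, fix an integer $j(\tau)$ nearest to $\tau/b$. It is a valid index because $8b\le\tau\le n-8b$, and distinct changepoints receive distinct indices. Say that a window *owns* $\tau$ if it contains $j(\tau)$.

Let $W$ own $q\ge1$ changepoints. Fix a parity class $\mathcal J$ of $W$ that contains at least $q/2$ of their indices. Put
$$
V=\sum_{j\in\mathcal J}\|v_j\|^2,\qquad U=\sum_{j\in\mathcal J}\xi_jv_j=m(\theta_{R^+}^\circ-\theta_{R^-}^\circ).
$$
By (6), $V\ge q\Delta^2/32$, so $\sqrt V\ge\Delta\sqrt q/6$. Call a trial on $\mathcal J$ *favorable* if $\|U\|^2\ge V/4$. This property depends only on its signs.

*We claim that, on $\mathbb G$, every favorable trial flags an index.*

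A changepoint in $\bigcup_{j\in W}G_j$ that $W$ does not own lies within $b/2$ of an end of that interval. There are at most two of these. Therefore $\kappa(R^\pm)\le q+3\le4q$. The $G_j$, $j\in\mathcal J$, are disjoint, so the number $N$ of nonzero $v_j$ satisfies
$$
N\le\min(3q,m)\le(3qm)^{1/2}.
$$

Since $|R^\pm|=mw\ge qw/2\ge4qd$, the error bound of Condition 2 applies to both pools. With (5) and $C_0\ge96^2$, it yields
$$
\|mg-U\|\le2m\Big(\frac{4qd}{mw}\Big)^{1/2}\le4\Delta\Big(\frac q{C_0}\Big)^{1/2}\le\frac{\sqrt V}4.
$$
By Lemma 1(ii), $g\ne0$, and some $j\in\mathcal J$ satisfies
$$
|\langle g,v_j\rangle|\ge\frac{\|g\|\Delta}{36\sqrt{3m}}\ge\frac{\|g\|}{63}\Big(\frac{C_0\log n}w\Big)^{1/2}.
$$
The last step uses (5) and $d\ge\log n$. Combining this with (6) and (7),
$$
\Big|\sum_{i\in B_j\cap\mathcal Z_2}D_i\Big|\ge\Big(\frac{\sqrt{C_0}}{32}-2-C_1\Big)\|g\|(w\log n)^{1/2}.
$$
For large $C_0$, the factor in parentheses exceeds $(14C_1)^{1/2}$. The second bound in (7) then gives (2), which proves the claim.

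#### C.3 Every Changepoint Is Recorded

When a window is processed, its signs are independent of the data and of everything that happened earlier. By Lemma 1(i), a window that owns a changepoint has no favorable trial with conditional probability at most $(13/16)^T\le e^{-T/5}$.

Consider the first $2K+1$ processed windows that own a changepoint, or all of them if there are fewer. Let $\mathbb H$ be the event that each has a favorable trial. Then $\mathbb P(\mathbb H^c)\le(2K+1)e^{-T/5}\le\alpha$.

Work on $\mathbb G\cap\mathbb H$. Each of these windows produces a record, and there are at most $2K$ records at block length $b$. So there are at most $2K$ such windows in total, and none is discarded. It follows that $G_{j(\tau)}$ is recorded for every changepoint $\tau$.

Every changepoint thus lies in a recorded interval of length at most $2b\le\delta/4$. Two recorded intervals of length at most $\delta/4$ intersect exactly when they contain the same changepoint. Step 3 therefore keeps one of them for each changepoint. It rejects every longer recorded interval, because that interval also contains a changepoint. Hence
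$$
\widehat K=K,\qquad\{\tau_k^*,\tau_k^*+1\}\subset\widehat G_k,\qquad|\widehat G_k|\le\delta/4.
$$

The gap $I_k$ lies in segment $k$ and has length at least $n_k/2$. So $|I_k\cap\mathcal Z_1|\ge n_k/7\ge d$, and on $\mathbb G$,
$$
\|\widehat\theta_k-\theta_k^*\|^2\le7d/n_k\le\Delta^2/16.\tag{8}
$$

#### C.4 Final Result

Condition on the signs and on the observations in $\mathcal Z_1\cup\mathcal Z_2$. These determine $\mathbb G\cap\mathbb H$, which we assume holds. Put $Y_i=\ell(z_i,\widehat\theta_k)-\ell(z_i,\widehat\theta_{k+1})$. For $i\in\widehat G_k\cap\mathcal Z_3$ with $i>\tau_k^*$, Condition 1 and (8) give
$$
\mathbb EY_i\ge\Delta_k^2/2,\qquad\|Y_i\|_{\Psi_1}\le3\Delta_k/2\le3/2.
$$
Hence, for a small absolute constant $\eta>0$,
$$
\mathbb Ee^{-\eta Y_i}\le\exp(-\eta\Delta_k^2/2+C\eta^2\Delta_k^2)\le\exp(-\eta\Delta_k^2/4).
$$

Let $S_l$ be the sum of the first $l$ of these variables. Then $\exp(-\eta S_l+l\eta\Delta_k^2/4)$ is a nonnegative supermartingale. If $\widehat\tau_k\ge\tau_k^*+3l_0$, then $S_l\le0$ for some $l\ge l_0$. By the maximal inequality, this has probability at most $\exp(-l_0\eta\Delta_k^2/4)$.

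The same argument applies to $-Y_i$ on the left of $\tau_k^*$. Take $l_0=\lceil4\log(2K/\alpha)/(\eta\Delta_k^2)\rceil$ and sum over both sides and all $k$. The localization bound fails with conditional probability at most $\alpha$. Together with the bounds on $\mathbb P(\mathbb G^c)$ and $\mathbb P(\mathbb H^c)$, this proves the theorem. ∎

### D. Proof of Corollary 1

Take $\Theta=\{\theta:\|\theta\|_\Sigma\le C_\theta+1\}$. The identity in Condition 1 is immediate. Moreover,
$$
\ell(z_i,\theta)-\ell(z_i,\theta')=x_i^\top(\theta'-\theta)\,\{2y_i-x_i^\top(\theta+\theta')\}.
$$
The first factor has $\Psi_2$ norm at most $C_x\|\theta-\theta'\|_\Sigma$, and the second has bounded $\Psi_2$ norm. So Condition 1 holds with a constant $\sigma\ge1$.

Condition 2 is the usual lasso bound for mixed samples. Qian et al. (2025) state it for intervals, and we check it for a general set $A$. Put $s'=\kappa(A)s$ and $d=C_ds\log(p\vee n)$, and assume $|A|\ge\kappa(A)d$. The support $S$ of $\theta_A^\circ$ has at most $s'$ elements.

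The vector $\sum_{i\in A}x_i(y_i-x_i^\top\theta_A^\circ)$ has mean $\Sigma\sum_{i\in A}(\theta_i^\circ-\theta_A^\circ)=0$. Each coordinate is a sum of independent terms with bounded $\Psi_1$ norm. For large $C_\lambda$, Bernstein's inequality bounds its maximum norm by $\lambda_A/4$, except with probability $n^{-8}$. On that event, $v=\widehat\theta_A-\theta_A^\circ$ satisfies
$$
\sum_{i\in A}(x_i^\top v)^2\le\tfrac32\lambda_A\|v_S\|_1-\tfrac12\lambda_A\|v_{S^c}\|_1.\tag{9}
$$

We use the restricted eigenvalue theorem for sub-Gaussian designs (Rudelson and Zhou, 2013). Under Condition 4(a), if $|A|\ge Cs'\log(p\vee n)$, then with probability at least $1-2e^{-c|A|}$,
$$
\sum_{i\in A}(x_i^\top u)^2\ge\tfrac12|A|\,\|u\|_\Sigma^2\quad\text{whenever }\|u_{S^c}\|_1\le3\|u_S\|_1.
$$
By (9), this applies to $v$. Since $\|v_S\|_1\le C\sqrt{s'}\|v\|_\Sigma$, we obtain, for large $C_d$,
$$
\|v\|_\Sigma^2\le C\lambda_A^2s'/|A|^2\le\kappa(A)d/|A|\le1.
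$$
In particular $\widehat\theta_A\in\Theta$. The total failure probability is at most $n^{-7}$, so Condition 2 holds.

With $C_*=C_{\mathsf{snr}}\sigma^2C_d$, we have $L\ge\delta$ and Condition 3 holds. Theorem 1 gives the result. ∎

### E. Proof of Theorem 2

We hide a signal in one of many cells and run the procedure with the relevant covariates erased. That run agrees with the real one unless some residual vector is unusually aligned with the cell. We then count how many cells one residual vector can be aligned with.

Put $a=(\log p)^{1/2}$ and $S=\{1,\dots,s\}$. The assumptions give $4s\log p\le\delta\le n$ and $M\le n/\delta$. We may assume $Q\le n/\delta$, since otherwise there is nothing to prove. Then $Qs\le n$. By the choice of $C$, both $n$ and $n/\delta$ are as large as needed. Terms written $o(1)$ tend to zero uniformly as $n\to\infty$.

#### E.1 The Hard Instances

Let $\delta'=\nu\lceil\delta/\nu\rceil\le2\delta$. Define the cells
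$$
H_l=(2l\delta',2(l+1)\delta'],\qquad1\le l\le N:=\lfloor n/(2\delta')\rfloor-2.
$$
Then $N\ge n/(8\delta)$.

Set $\omega_{li}=0$ for $i\notin H_l$. For part (i), set $\omega_{li}=1$ on $H_l$. For part (ii), set $\omega_{li}=1$ on the left half of $H_l$ and $\omega_{li}=-1$ on the right half.

Under $\mathbb P_l$, let $\theta_i^\circ=\omega_{li}\Delta s^{-1/2}\mathbf 1_S$. Let the noise variance be $1-\omega_{li}^2\Delta^2$, or 1 in the constant-variance version. These models belong to $\mathcal P$. They have $K=2$ in part (i) and $K=3$ in part (ii).

Let $Z$ consist of $y$, the columns $X_{S^c}$, and the internal randomness of the procedure. Let $\mathbb P_0$ be the law of $Z$ under which all entries of $(y,X_{S^c})$ are independent $\mathcal N(0,1)$.

In the first version, $Z$ has law $\mathbb P_0$ under every $\mathbb P_l$. In the constant-variance version, its likelihood ratio with respect to $\mathbb P_0$ has second moment $(1-\Delta^4)^{-\delta'}\le e^4$. In both versions, every event $E$ determined by $Z$ therefore satisfies
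$$
\mathbb P_l(E)\le e^2\,\mathbb P_0(E)^{1/2}.\tag{10}
$$

Fix $j\in S$. Under $\mathbb P_l$ and given $Z$, the entries $x_{ij}$ of the column $X_j$ are independent Gaussian variables. Their variances are at most 1, and
$$
\mathbb E_l(x_{ij}\mid Z)=\beta\omega_{li}y_i,\qquad0<\beta\le\Delta/\sqrt s.\tag{11}
$$
Here $\beta=\Delta/\sqrt s$ in the first version, and $\beta=\Delta/\{\sqrt s(1+\Delta^2)\}$ in the second.

#### E.2 Coupling with an Uninformed Run

The next lemma is a simple form of Gluskin's (1989) bound for Gaussian polytopes.

**Lemma 3.** Under $\mathbb P_0$, the event
$$
\mathcal E=\{\|X_{S^c}^\top r\|_\infty\ge a\|r\|_2\text{ for all }r\in\mathbb R^n\}
$$
has probability $1-o(1)$.

*Proof.* Since $\log p\le n$, all columns have norm at most $3\sqrt n$, except with probability $1/p$. Take a $1/(3\sqrt n)$-net of the unit sphere with at most $(7\sqrt n)^n$ points. It suffices that $\|X_{S^c}^\top u\|_\infty\ge a+1$ at every net point $u$.

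For large $p$, a standard normal variable exceeds $a+1$ with probability at least $p^{-0.6}$. There are at least $p/2$ independent columns, so a given net point fails with probability at most $\exp(-p^{0.4})\le\exp(-n^{1.2})$. A union bound finishes the proof. ∎

The *uninformed run* is the run of the procedure with the columns $X_S$ replaced by zero. It is a function of $Z$. Let $(F_t,\lambda_t)$ be its $t$th call, let $\widetilde\theta_t$ be the answer, and put $r_t=-\nabla F_t(X\widetilde\theta_t)$. The vector $\widetilde\theta_t$ vanishes on $S$, so $r_t$ is also a function of $Z$. The optimality conditions give
$$
\|X_{S^c}^\top r_t\|_\infty\le\lambda_t,\qquad r_t^\top X\widetilde\theta_t=\lambda_t\|\widetilde\theta_t\|_1.
$$
On $\mathcal E$, it follows that $\lambda_t\ge a\|r_t\|_2$, whatever penalty level the procedure chose.

We now use the primal–dual witness argument (Wainwright, 2009). By convexity, every $\theta$ satisfies
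$$
F_t(X\theta)+\lambda_t\|\theta\|_1\ge F_t(X\widetilde\theta_t)+\lambda_t\|\widetilde\theta_t\|_1+\sum_{j\in S}(\lambda_t-|X_j^\top r_t|)\,|\theta_j|.
$$
If $|X_j^\top r_t|<\lambda_t$ for all $j\in S$, the real and uninformed problems therefore have the same minimizers. If this holds for every $t$, the two runs coincide, by induction on $t$.

Say that call $t$ *exposes* cell $l$ if
$$
\frac\Delta{\sqrt s}\Big|\sum_i\omega_{li}y_ir_{ti}\Big|>\frac a{10}\|r_t\|_2.\tag{12}
$$
Suppose that $\mathcal E$ holds and that no call exposes $l$. Calls with $r_t=0$ satisfy $|X_j^\top r_t|<\lambda_t$ trivially. For the others, (11) gives, for each $j\in S$,
$$
\mathbb P_l\big(|X_j^\top r_t|\ge a\|r_t\|_2\mid Z\big)\le2e^{-(0.9a)^2/2}\le2p^{-0.4}.
$$
So the two runs differ with conditional probability at most $2Qsp^{-0.4}\le2n^{-1/5}$.

Let $E_l$ be the event that $\mathcal E$ fails, or some call exposes $l$, or the uninformed output is at distance less than $\delta/2$ from the changepoints of $\mathbb P_l$. The assumed success probability and (10) give
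$$
\tfrac12\le e^2\,\mathbb P_0(E_l)^{1/2}+2n^{-1/5}.
$$
Thus $\mathbb P_0(E_l)\ge c_0:=(4e^2)^{-2}$ for every $l$.

The changepoint sets of different $\mathbb P_l$ are at Hausdorff distance at least $2\delta$. The uninformed output is therefore close to at most one of them. Let $N_{\rm exp}$ be the number of exposed cells. Summing over $l$ gives $c_0N\le o(N)+\mathbb E_0N_{\rm exp}+1$, and so
$$
\mathbb E_0N_{\rm exp}\ge c_0N/2.\tag{13}
$$

#### E.3 Proof of Part (i)

Since $|H_l|\le4\delta$, a chi-square tail bound gives $\mathbb P_0(\|y_{H_l}\|_2^2>8\delta)\le e^{-\delta/2}=o(1)$.

Suppose that $\|y_{H_l}\|_2^2\le8\delta$ and that call $t$ exposes $l$. Then (12) and the Cauchy–Schwarz inequality give
$$
\|(r_t)_{H_l}\|_2^2>\frac{s\log p}{800\,\delta\Delta^2}\|r_t\|_2^2.
$$
The cells are disjoint, so one call exposes at most $800\delta\Delta^2/(s\log p)$ such cells. Hence
$$
\mathbb E_0N_{\rm exp}\le\frac{800\,\delta\Delta^2}{s\log p}\,Q+o(N).
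$$
With (13), this gives $Q\ge cM$. ∎

#### E.4 Proof of Part (ii)

Fix a set $A=I\cap P$, a value $\lambda\in\Lambda_A$ and a cell $H_l\subset I$. Let $\widetilde\theta$ be the uninformed answer to this call, so that $r_i=2(y_i-x_i^\top\widetilde\theta)\mathbf 1\{i\in A\}$. For $i$ in the left half of $H_l$, put
$$
D_i=y_ir_i-y_{i+\delta'}r_{i+\delta'}.
$$
Then $\sum_iD_i=\sum_i\omega_{li}y_ir_i$.

Since $\nu$ divides $\delta'$, rows $i$ and $i+\delta'$ are either both in $A$ or both outside it. Swapping them preserves $\mathbb P_0$ and leaves $\widetilde\theta$ unchanged. It changes the sign of $D_i$ and fixes the other differences. So (4) applies: except with probability $2p^{-3}$,
$$
\Big(\sum_i\omega_{li}y_ir_i\Big)^2\le6\log p\sum_iD_i^2\le12a^2\max_iy_i^2\,\|r_{H_l}\|_2^2.\tag{14}
$$

There are at most $2^\nu n^3p\le2^\nu p^2$ choices of $(I,P,\lambda,l)$. With probability $1-o(1)$, (14) holds for all of them and $\max_iy_i^2\le4\log n$. On this event, (14) covers adaptively chosen calls as well.

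Suppose that call $t$ exposes a cell contained in its interval. Then (12), (14) and $\Delta^2\log n\le s$ give
$$
\|(r_t)_{H_l}\|_2^2>\|r_t\|_2^2/4800.
$$
At most 4800 cells satisfy this. Cells disjoint from the interval are not exposed, and at most two cells overlap it partially. Thus $\mathbb E_0N_{\rm exp}\le4802Q+o(N)$. With (13), this gives $Q\ge cn/\delta$. ∎

## References

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society, Series B*, 81.

Cho, H., Kley, T. and Li, H. (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

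Cho, H. and Owens, D. (2024). High-dimensional data segmentation in regression settings permitting temporal dependence and non-Gaussianity. *Electronic Journal of Statistics*, 18.

Dorfman, R. (1943). The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14.

Efron, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Annals of Statistics*, 42.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64.

Jackson, B., Scargle, J. D. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters*, 12.

Kaul, A., Jandhyala, V. K. and Fotopoulos, S. B. (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. *Journal of Machine Learning Research*, 20.

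Kirch, C. and Reckruehm, K. (2024). Data segmentation for time series based on a general moving sum approach. *Annals of the Institute of Statistical Mathematics*, 76.

Kovács, S., Bühlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika*, 110.

Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2024). Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. *Journal of Machine Learning Research*, 25. arXiv:2010.10194.

Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: an almost linear time change point detection methodology in high dimensions. *International Conference on Machine Learning*. arXiv:2301.10942.

Qian, C., Wang, G., Wang, Z. and Zou, C. (2024). Changepoint detection in complex models: cross-fitting is needed. arXiv:2411.07874.

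Qian, C., Wang, G. and Zou, C. (2025). Reliever: relieving the burden of costly model fits for changepoint detection. *Journal of Machine Learning Research*, 26. arXiv:2307.01150.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Annals of Statistics*, 52.
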